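\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trim}{\operatorname{trim}}

\begin{document}

\title{Minimax Finite-Difference Gradient Estimators When Black-Box Evaluations Are Lost or Corrupted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Central finite-difference cancels an unknown Hessian in $\R^p$ with only $2p$ evaluations, but one failed run can destroy the cancellation. We ask what it costs to tolerate $k_1$ lost and $k_2$ corrupted evaluations in the minimax framework of Lam, Li and Zhang. With $r=k_1+2k_2$ and $p\ge2$, we show that finite mean squared risk is attainable if and only if the budget is at least $\min\{2p+2r,\,3p+r-1\}$. Away from this threshold, we determine the minimax risk up to constants, jointly in the budget, the dimension and the number of faults, for every $\ell_q$ bound on the Taylor remainder.
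\end{abstract}

\section{Introduction}

Sensitivity analysis and simulation optimization both need the gradient of a performance measure that can only be sampled with noise. When the simulator is a black box, this gradient must be inferred from outputs at perturbed inputs. The usual recipe is central finite-difference (CFD), which moves one coordinate at a time in two opposite directions.

Lam, Li and Zhang \cite{llz} gave this recipe a minimax justification. They consider noise of bounded variance, and functions on $\R^p$ whose second-order Taylor remainder at the point of interest is bounded by a multiple of the cubed $\ell_q$ distance. With $n$ evaluations, CFD has worst-case mean squared error (MSE) of order $p^{5/3}n^{-2/3}$, and they prove that this is optimal up to a factor polynomial in $p$. Their class places no bound on the value, gradient or Hessian of the function. An estimator therefore has finite risk only if its error is insensitive to all three, which is why simultaneous perturbation has infinite risk there. CFD passes this test with just $2p$ points, because symmetry removes the value and all $p(p+1)/2$ Hessian entries at once.

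This cancellation is fragile. In a batch of simulation runs, some may crash or time out, and others may silently return a wrong number. If the runs at a single CFD design point are lost, no estimator based on the remaining ones has finite risk. We ask how many evaluations are needed to keep the risk finite in the presence of such faults, and how small the risk can then be made.

Both answers depend on the numbers $k_1$ of lost and $k_2$ of corrupted outputs through $r=k_1+2k_2$. For $p\ge2$, the smallest budget with finite risk is exactly
\[
\min\{2p+2r,\ 3p+r-1\},
\]
whereas replicating the CFD design requires $2p(r+1)$. Central differences along $p+r$ directions attain the minimum when $r<p$. For larger $r$ it is cheaper to give up pairing and place the points on a monomial curve. Next, suppose that $n$ is at least a large multiple of $p$ and that $r/n$ is bounded away from one. Then the minimax risk is of order
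\begin{equation}\label{rate}
\Psi_q(n,p,r)=
\begin{cases}
p\left(\dfrac{p+r}{n}\right)^{2/3}+\left(\dfrac{pr}{n}\right)^{2/q}, & 1\le q<2,\\[3mm]
p^{2/q}\left(\dfrac{p+r}{n}\right)^{2/3}, & 2\le q\le\infty,
\end{cases}
\end{equation}
with no logarithmic factors. The extra term for $q<2$ reflects a conflict. Fault tolerance forces perturbations that move many coordinates, and the remainder bound penalizes exactly those. The special case $r=0$ also removes the polynomial gap in $p$ in the general minimax bounds of \cite{llz}.

On the technical side, the necessity of the minimal budget rests on the analog of Kneser's addition theorem for linear codes, due to Mirandola and Z\'emor \cite{mz}. They use it to bound the minimum distance of a product of codes. We use it to bound the distance between the linear and the quadratic forms on a design. Our risk lower bounds combine a variant of the worst-case functions in \cite{llz} with two-point noise of the kind used in robust mean estimation \cite{dllo}. For the upper bound with $q<2$, we supplement CFD with check differences on nested groups of coordinates, and merge the resulting estimates by projections in the spirit of Lepski's method \cite{lepski}.

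The closest earlier works construct fault-tolerant gradient estimators. Bartan and Pilanci \cite{bp} take differences along coded directions so that slow workers can be ignored. Choromanski et al.\ \cite{rbo} apply linear programming decoding \cite{ct,dmt} to forward differences in random directions. They bound the error when a constant fraction of the measurements is corrupted and the rest have bounded noise. We borrow both ideas. To our knowledge, however, neither the minimal budget nor the minimax risk under faults has been determined before. Other minimax studies of finite differences, such as \cite{ah,llp}, assume that every output is received. Finally, choosing exponents so that unwanted products coincide, as we do on our curve, is a known device in coded matrix multiplication \cite{gasp}, where additive combinatorics has also supplied lower bounds \cite{cms}.

Section \ref{sec:budget} determines the minimal budget, Section \ref{sec:risk} the minimax risk, and Section \ref{sec:conclusion} discusses what is left open. The appendices contain the results we quote and the proof of the upper bound on the risk.

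\section{Minimal Budget and Optimal Designs}\label{sec:budget}

Section \ref{sec:setting} sets up the problem and reduces finiteness of the risk to an algebraic property of the design. Sections \ref{sec:single} and \ref{sec:multi} find the smallest designs with this property.

\subsection{Setting and a Criterion for Finite Risk}\label{sec:setting}

We take the point of interest to be the origin, and estimate $\theta=\nabla f(0)$ for $f:\R^p\to\R$. Let $P_f$ be the second-order Taylor polynomial of $f$ at the origin. Following \cite{llz}, but allowing any $q\in[1,\infty]$, let
\[
\mathcal A_q=\left\{f:\ \nabla^2f(0)\text{ exists and }|f(x)-P_f(x)|\le\tfrac a6\|x\|_q^3\text{ for all }x\right\}.
\]
We choose design points $x_1,\dots,x_n\in\R^p$ before seeing any output, possibly at random and with repetitions. Given the design, the simulator produces independent $Y_1,\dots,Y_n$ with $EY_j=f(x_j)$ and $Var(Y_j)\le b$. Their distributions are otherwise arbitrary.

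An adversary, who knows $f$, the design and the outputs, then deletes at most $k_1$ outputs and replaces at most $k_2$ others by arbitrary numbers. We see which outputs are missing, but not which are wrong. Put $r=k_1+2k_2$ and define the minimax risk
\begin{equation}\label{risk}
R=\inf_{x_1,\dots,x_n,\ \widehat\theta}\ \sup\ E\|\widehat\theta-\nabla f(0)\|_2^2,
\end{equation}
where $\widehat\theta$ is any estimator and the supremum is over $f\in\mathcal A_q$, the noise distributions and the adversary. For $r=0$ and deterministic designs this is the general minimax risk of \cite{llz}. Writing $f(x)=\sqrt b\,\tilde f(cx)$ with $\sqrt b\,c^3=a/6$ shows that $R$ is proportional to $(ab/6)^{2/3}$. \emph{In all lemmas and proofs we therefore take $a=6$ and $b=1$.}

By a quadratic we mean a polynomial of degree at most two. Every quadratic lies in $\mathcal A_q$. Call a design \emph{$r$-resilient} if each quadratic $Q$ with $\nabla Q(0)\ne0$ satisfies $Q(x_j)\neq0$ for at least $r+1$ indices $j$. A quantitative version of this property is
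\[
\Gamma=\inf\Big\{\sum_{j\notin S}Q(x_j)^2:\ |S|\le r,\ Q\text{ quadratic},\ \|\nabla Q(0)\|_2=1\Big\}.
\]

\begin{lemma}\label{criterion}
\begin{enumerate}
\item An $r$-resilient design has $\Gamma>0$, and admits an estimator with worst-case MSE at most $4\Gamma^{-1}\sum_j(1+\|x_j\|_q^6)$.
\item If the design fails to be $r$-resilient with positive probability, every estimator has infinite worst-case MSE.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the design is $r$-resilient and $|S|\le r$. The kernel of the linear map $Q\mapsto(Q(x_j))_{j\notin S}$ lies in the kernel of $Q\mapsto\nabla Q(0)$, so the second map factors linearly through the first. There are finitely many $S$, and hence $\Gamma>0$.

Choose a quadratic $\widehat Q$ and a set of at most $k_2$ received outputs to discard, so as to minimize the residual sum of squares on the other received outputs. Set $\widehat\theta=\nabla\widehat Q(0)$. One candidate is $P_f$ with the corrupted outputs discarded, so the minimum is at most $\Sigma=\sum_j(Y_j-P_f(x_j))^2$. Let $S$ consist of the lost, corrupted and discarded indices. Then $|S|\le r$, and outside $S$ both $\widehat Q$ and $P_f$ have residual sum of squares at most $\Sigma$. Thus $\Gamma\|\widehat\theta-\theta\|_2^2\le4\Sigma$. Since $E\Sigma\le\sum_j(1+\|x_j\|_q^6)$, the first assertion follows.

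Now take a design that is not $r$-resilient. Select, by a fixed measurable rule, a quadratic $Q$ with $\nabla Q(0)\ne0$ and disjoint index sets $S_0,S_+,S_-$ with $|S_0|\le k_1$ and $|S_\pm|\le k_2$, such that $Q(x_j)=0$ for all other $j$. Let $f=tg$, where $t>0$ and $g$ has a standard Gaussian density $\varphi$ on the space of quadratics, and let the outputs be noiseless. The adversary deletes $S_0$ and tosses a fair coin. On heads it adds $tQ(x_j)$ to the outputs in $S_+$, and on tails it subtracts $tQ(x_j)$ from those in $S_-$. Then $g$ with heads and $g+Q$ with tails produce the same data. Given the design, the average MSE is therefore at least
\[
\frac{t^2}{4}\|\nabla Q(0)\|_2^2\int\min\{\varphi(g),\varphi(g+Q)\}\,dg.
\]
The coefficient of $t^2$ is positive. Average over the design and let $t\to\infty$.
\end{proof}

For example, the CFD design places $n/(2p)$ evaluations at each point $\pm\delta e_i$, where $e_i$ is the $i$th standard basis vector. The quadratic $(x)_1((x)_1+\delta)$ vanishes at all of them except $\delta e_1$. Whatever estimator is used, this design needs $n\ge2p(r+1)$ for finite risk.

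\subsection{Single-Dimensional Case}\label{sec:single}

Let $p=1$. If $n\le r+1$, the polynomial $x-x_1$ shows that the design is not $r$-resilient. If $n=r+2$, the polynomials $x-x_i$ and $(x-x_i)(x-x_j)$ show that any two design points must be distinct and opposite, which forces $n=2$. Any $r+3$ distinct points are $r$-resilient, since a nonzero quadratic has at most two roots. The minimal budget is thus $2$ for $r=0$, attained by CFD, and $r+3$ for $r\ge1$.

In one dimension, then, the best response to faults is to determine the whole Taylor polynomial. In $\R^p$ that would take $\binom{p+2}{2}+r$ points, and far fewer turn out to be enough.

\subsection{Multi-Dimensional Case}\label{sec:multi}

\begin{theorem}\label{threshold}
Let $p\ge2$ and $1\le q\le\infty$. The minimax risk \eqref{risk} is finite if and only if
\[
n\ge\min\{2p+2r,\ 3p+r-1\}.
\]
The two budgets are attained, respectively, by the following designs:
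\begin{enumerate}
\item the points $\pm u_1,\dots,\pm u_{p+r}$, where any $p$ of the $u_i$ are linearly independent;
\item the points $(t^{-1},t,t^3,\dots,t^{2p-3})$, for any $3p+r-1$ distinct values of $t>0$.
\end{enumerate}
\end{theorem}

The first design spends one evaluation per direction on removing the even part of $P_f$. The second lies on a curve along which that even part has only $2p-1$ degrees of freedom, and pays for them once. The main content of the theorem is that no other design improves on both.

\begin{proof}
By Lemma \ref{criterion}, and because adding points preserves resilience, it suffices to find the least size of an $r$-resilient design.

\emph{Sufficiency.} If a quadratic $Q$ is nonzero at no more than $r$ points of the first design, it vanishes on $p$ complete pairs. For these, $2\nabla Q(0)^Tu_i=Q(u_i)-Q(-u_i)=0$, so $\nabla Q(0)=0$.

On the curve of the second design, the linear part of $Q$ is a combination of the $p$ odd powers $t^{-1},t,\dots,t^{2p-3}$. Its constant and second-order parts are combinations of the $2p-1$ even powers $t^{-2},1,\dots,t^{4p-6}$, which include $t^0$ because $p\ge2$. If $\nabla Q(0)\ne0$, the restriction of $Q$ is therefore a nonzero Laurent polynomial with at most $3p-1$ terms. By Descartes' rule of signs it has at most $3p-2$ positive roots, so it is nonzero at $r+1$ or more design points.

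\emph{Necessity.} Take an $r$-resilient design. We will only use quadratics with $Q(0)=0$, so we may discard design points at the origin and assume that all $x_j\ne0$. For an index set $J$, let $M(J)$ be the span of the matrices $x_jx_j^T$, $j\in J$. Partition $\{1,\dots,n\}$ into as many nonempty blocks $J_1,\dots,J_h$ as possible, subject to the sum $M(J_1)+\dots+M(J_h)$ being direct. Let $p_i\ge1$ be the dimension of the span of $\{x_j:j\in J_i\}$, and let $I_i\subseteq J_i$ index a basis of $M(J_i)$. No block can be split further, so Kneser's theorem (Lemma \ref{kneser} in Appendix \ref{useful}) gives
\begin{equation}\label{blocksize}
|I_i|\ge2p_i-1.
\end{equation}

Put $I=\bigcup_iI_i$ and $m=n-|I|$. For $j\in J_i\setminus I_i$, write $x_jx_j^T=\sum_{l\in I_i}c_{jl}x_lx_l^T$ and define
\[
z_j=x_j-\sum_{l\in I_i}c_{jl}x_l.
\]
The matrices $x_lx_l^T$, $l\in I$, are linearly independent. Hence for any $v\ne0$ there is a symmetric $A$ with $x_l^TAx_l=v^Tx_l$ for all $l\in I$. The quadratic $Q(x)=v^Tx-x^TAx$ vanishes at the points indexed by $I$, and $Q(x_j)=v^Tz_j$ for $j\notin I$. By resilience, every hyperplane through the origin misses at least $r+1$ of the $m$ vectors $z_j$. In particular these vectors span $\R^p$.

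Suppose the $z_j$ with $j$ in some index set $Z$ span a subspace of dimension $d<p$. Adding $p-1-d$ further $z_j$, we can span a hyperplane, which misses at least $r+1$ others. Therefore
\begin{equation}\label{count}
m\ge p+r+(|Z|-d).
\end{equation}
Block $J_i$ contributes $m_i=|J_i\setminus I_i|$ vectors $z_j$, whose span has some dimension $d_i\le p_i$. Call the block \emph{redundant} if $m_i>d_i$. There are two cases.

First suppose that the vectors of the redundant blocks do not span $\R^p$, and let $Z$ index all of them. Then $|Z|-d\ge\sum_i(m_i-d_i)=m-\sum_id_i$, so \eqref{count} gives $\sum_id_i\ge p+r$. By \eqref{blocksize}, $|J_i|\ge2p_i-1+m_i\ge2d_i$. Summing over the blocks gives $n\ge2p+2r$.

Otherwise, take a minimal family of redundant blocks whose vectors span $\R^p$, say with $g$ members. Let $Z$ index the vectors of all but one of them. These do not span $\R^p$, and $|Z|-d\ge g-1$, so \eqref{count} gives $m\ge p+r+g-1$. The numbers $p_i$ of the $g$ blocks sum to at least $p$, so \eqref{blocksize} gives $|I|\ge2p-g$. Hence $n=m+|I|\ge3p+r-1$.
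\end{proof}

\section{Minimax Risk and Optimal Estimators}\label{sec:risk}

Theorem \ref{threshold} says nothing about the size of the risk, and its designs may be badly conditioned. We now show that with a larger budget the risk has the order $\Psi_q$ in \eqref{rate}. Section \ref{sec:lower} proves the lower bound, Section \ref{sec:upper} presents matching estimators, and Section \ref{sec:other} draws consequences for two other kinds of design.

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{lower}
For all $n,p\ge1$, $k_1,k_2\ge0$ and $1\le q\le\infty$, the minimax risk \eqref{risk} satisfies
\[
R\ge\frac1{46}\left(\frac{ab}{6}\right)^{2/3}\Psi_q(n,p,r).
\]
\end{theorem}

\begin{proof}
For $\theta\in\R^p$ and a small $\iota>0$, define
\[
f_\theta(x)=\begin{cases}\theta^Tx&\text{if }|\theta^Tx|\ge\|x\|_q^3\text{ or }\|x\|_2\le\iota,\\0&\text{otherwise.}\end{cases}
\]
Then $f_\theta\in\mathcal A_q$, $\nabla f_\theta(0)=\theta$ and $f_{-\theta}=-f_\theta$. Moreover $f_\theta(x)^2\le(|\theta^Tx|/\|x\|_q)^3$ if $\|x\|_2>\iota$, and $f_\theta(x)^2\le\iota^2\|\theta\|_2^2$ otherwise. Let $\kappa=p^{\min\{0,1/q-1/2\}}$, so that $\|x\|_q\ge\kappa\|x\|_2$.

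We use two priors, each with a scale $\tau>0$ and with $\iota$ small enough depending on $\tau$. If $\theta$ is uniform on $\{\pm\tau\}^p$, then $E|\theta^Tx|^3\le(E|\theta^Tx|^2\,E|\theta^Tx|^4)^{1/2}\le\sqrt3\,\tau^3\|x\|_2^3$, and hence
\begin{equation}\label{dense}
Ef_\theta(x)^2\le2(\tau/\kappa)^3\quad\text{for all }x.
\end{equation}
If $q<2$ and $\theta$ is uniform on $\{\pm\tau e_1,\dots,\pm\tau e_p\}$, the inequality $\min\{1,y^3\}\le y^q$ for $y\ge0$ gives
\begin{equation}\label{sparse}
E\min\{1,f_\theta(x)^2\}\le\tau^q/p\quad\text{for all }x.
\end{equation}
Neither prior depends on the design, so we may condition on the design throughout.

\emph{The effect of noise.} Use the first prior, standard normal noise and no faults, and write $Y=(Y_1,\dots,Y_n)$. The mutual information $I(\theta;Y)$ is at most the average Kullback--Leibler divergence of the law of $Y$ given $\theta$ from $N(0,I_n)$. By \eqref{dense}, this is at most $n(\tau/\kappa)^3$. The coordinates of $\theta$ are independent, so $\sum_iI(\theta_i;Y)\le I(\theta;Y)$. Pinsker's inequality gives $E(E[\theta_i|Y])^2\le2\tau^2I(\theta_i;Y)$. The Bayes risk is thus at least $\tau^2(p-2n(\tau/\kappa)^3)$. Taking $(\tau/\kappa)^3=p/(4n)$ yields
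\begin{equation}\label{lb1}
R\ge\tfrac16\,p\kappa^2(p/n)^{2/3}.
\end{equation}

\emph{The effect of faults.} Let $r\ge1$ and write $y_j=f_\theta(x_j)$. Let $Y_j=(1+y_j^2)/y_j$ with probability $y_j^2/(1+y_j^2)$, and $Y_j=0$ otherwise. This output has mean $y_j$ and variance at most one. The set $H=\{j:Y_j\ne0\}$ has the same law under $\theta$ and $-\theta$, so $E[\theta|H]=0$ under either prior.

When $|H|\le k_1+k_2$, the adversary deletes the first $\min\{k_1,|H|\}$ nonzero outputs and changes the other nonzero outputs to zero. The data are then a function of $H$. Since $\|\theta\|_2$ is constant under each prior, the Bayes risk is at least $\|\theta\|_2^2\,P(|H|\le k_1+k_2)$. As $k_1+k_2\ge r/2$, Markov's inequality shows that this probability is at least $1/2$ whenever $E|H|\le r/4$. By \eqref{dense} and \eqref{sparse}, that condition holds for the first prior with $(\tau/\kappa)^3=r/(8n)$, and for the second with $\tau^q=pr/(4n)$. Hence
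\begin{equation}\label{lb2}
R\ge\tfrac18\,p\kappa^2(r/n)^{2/3},\qquad\text{and}\qquad R\ge\tfrac1{32}(pr/n)^{2/q}\ \text{ if }q<2.
\end{equation}
Finally, $p\kappa^2=p^{\min\{1,2/q\}}$ and $(p+r)^{2/3}\le p^{2/3}+r^{2/3}$. Thus \eqref{lb1} and \eqref{lb2} give $\Psi_q\le(6+8+32)R$.
\end{proof}

\subsection{Matching Estimators}\label{sec:upper}

\begin{theorem}\label{upper}
Let $1\le q\le\infty$ and $0<\eta<1$. There is a constant $C$, depending only on $q$ and $\eta$, such that whenever $n\ge Cp$ and $r\le(1-\eta)n$,
\[
R\le C(ab)^{2/3}\Psi_q(n,p,r).
\]
The bound is attained with a deterministic design. If $n\ge C(p+r)$, the estimator requires only linear programs and projections onto Euclidean balls.
\end{theorem}

The proof is in Appendix \ref{missing}. Finite risk requires $n\ge2p$ and $r<n$, so both conditions are necessary up to their constants. In particular, the optimal rate is attainable with any fraction of corrupted outputs below one half.

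For $q\ge2$ and $n\ge C(p+r)$, we average central differences along a multiple of $p+r$ dense directions and fit the gradient by least absolute deviations. For $q<2$, dense directions have too much bias. We instead split the coordinates into nested groups, and estimate the gradient on each group from differences within it. Small groups give accurate estimates that a few faults can ruin. Large groups give coarser estimates that are hard to ruin. Starting from the finest level, we repeatedly project the current estimate onto a confidence ball from the next level. If the ball contains the truth, the projection cannot increase the error, and it caps any damage done at finer levels.

Theorems \ref{lower} and \ref{upper} tell us how many faults can be absorbed without changing the order of the risk. This number is of order $p$ for $q\ge2$, and of order $\min\{p,n^{2/3}p^{-1/6}\}$ for $q=1$. With a budget proportional to $p$, these are $p$ and $\sqrt p$. At the same budget, the CFD design breaks down after a bounded number of faults.

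\subsection{Single-Scale and Sequential Designs}\label{sec:other}

For $q<2$, perturbations of a single shape do not suffice in general. Suppose that every design point has exactly $s$ nonzero coordinates, all of equal magnitude, and let $q=1$. Resilience applied to the coordinate functions forces $s\ge pr/n$. The proof of Theorem \ref{lower} needs $\|x\|_q\ge\kappa\|x\|_2$ only at design points, so it applies with $\kappa=\sqrt s$. The worst-case MSE is then at least of order $p^2(r/n)^{5/3}$. When $r/n=p^{-3/4}$ and $r\ge p$, this is $p^{3/4}$, while the minimax risk is of order $p^{1/2}$.

When corruption is substantial, choosing the points sequentially does not help either. Let $k_1=0$, and let the adversary in the proof of Theorem \ref{lower} change nonzero outputs to zero as they occur. While it can do so, the procedure follows the design it would use on all-zero data, which is independent of $\theta$. Hence \eqref{lb2} remains valid. For $k_2\ge p$, the sequential minimax risk therefore also has order $\Psi_q$ under the conditions of Theorem \ref{upper}.

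\section{Conclusion}\label{sec:conclusion}

We studied black-box gradient estimation over the function classes of \cite{llz} when some evaluations are lost or corrupted. We found the exact budget at which the minimax risk becomes finite. Pairing along $p+r$ directions attains it precisely when $r<p$, for $p\geq2$. We also determined the order of the risk for every $\ell_q$ remainder bound, and found an additional cost of faults for $q<2$.

Several questions remain. Between the threshold of Theorem \ref{threshold} and the range of Theorem \ref{upper}, we know that the risk is finite but not its order. The constants in Theorem \ref{upper} are large and have not been optimized. The bounds \eqref{lb2} use heavy-tailed outputs, which a variance constraint permits, and the dependence on $r$ may be milder under Gaussian noise. It would also be of interest to find the minimal budget for Taylor classes of higher order.

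\appendix
\section*{Appendix}
\section{Useful Results}\label{useful}

\begin{lemma}[Kneser's theorem for codes, Theorem 3.3 in \cite{mz}]\label{kneser}
Let $x_j$, $j\in J$, be finitely many nonzero vectors spanning a space of dimension $d$. Suppose $J$ has no partition into nonempty sets $J',J''$ with $M(J')\cap M(J'')=\{0\}$. Then $\dim M(J)\ge2d-1$.
\end{lemma}

The statement in \cite{mz}, valid over any field, is that $\dim ST\ge\dim S+\dim T-\dim\mathrm{St}(ST)$ for nonzero subspaces $S,T$ of $\R^J$. Here $ST$ is the span of the coordinatewise products, and $\mathrm{St}(W)=\{y:yW\subseteq W\}$. To obtain the form above, take $S=T=\{(v^Tx_j)_{j\in J}:v\in\R^p\}$. Then $\dim S=d$ and $\dim ST=\dim M(J)$. By Lemma 2.7 in \cite{mz}, $\mathrm{St}(ST)$ has a basis of indicator vectors. If the indicator of $J'$ stabilizes $ST$, then $ST$ is the direct sum of its restrictions to $J'$ and $J\setminus J'$, so $\dim M(J)=\dim M(J')+\dim M(J\setminus J')$. Our hypothesis therefore gives $\dim\mathrm{St}(ST)=1$.

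Next, let $\phi$ be uniform on $[-1,1]^s$. Direct computation gives $E(\phi^Tv)^2=\|v\|_2^2/3$ and $E(\phi^Tv)^4\le\|v\|_2^4/3$, so $E|\phi^Tv|\ge\|v\|_2/3$ by H\"older's inequality. Ball \cite{ball} proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. Consequently, the density of $\phi^Tv$ is at most one when $\|v\|_2=1$.

\begin{lemma}\label{uniform}
Let $g:\R\to\R$ be $1$-Lipschitz with $g(0)=0$, and let $m,s,t\ge1$ be integers. There exist $\phi_1,\dots,\phi_m\in[-1,1]^s$ such that, for all $v$ with $\|v\|_2\le1$ and $\|v\|_1\le\sqrt t$,
\[
\frac1m\sum_{i=1}^mg(\phi_i^Tv)\ge Eg(\phi^Tv)-\frac{4(st)^{1/4}}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let the $\phi_i$ be independent copies of $\phi$. The symmetrization and contraction inequalities (Lemma 6.3 and Theorem 4.12 in \cite{lt}) give
\[
E\sup_v\Big|\frac1m\sum_ig(\phi_i^Tv)-Eg(\phi^Tv)\Big|\le\frac4{\sqrt m}E\sup_v|\zeta^Tv|,\qquad\zeta=\frac1{\sqrt m}\sum_i\phi_i,
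\]
where the random signs have been absorbed by the symmetry of $\phi$. Now $|\zeta^Tv|\le\|\zeta\|_4\|v\|_{4/3}$, with $E\|\zeta\|_4\le s^{1/4}$ and $\|v\|_{4/3}\le(\|v\|_1\|v\|_2)^{1/2}\le t^{1/4}$. Some realization does at least as well as the expectation.
\end{proof}

\section{Missing Proofs}\label{missing}

For $\|u\|_q=1$ and an integer $B\ge1$, let $D(u,B)$ be the average of $B$ independent central differences $(Y(\delta u)-Y(-\delta u))/(2\delta)$, with $\delta=B^{-1/6}$. For other $u$ put $D(u,B)=\|u\|_qD(u/\|u\|_q,B)$, and $D(0,B)=0$. We call $D(u,B)$ a \emph{measurement}. It costs at most $2B$ evaluations, and different measurements use different evaluations. For $\|u\|_q=1$ and no faults, its bias is at most $\delta^2$ and its variance at most $1/(2B\delta^2)$. Thus, without faults,
\begin{equation}\label{measurement}
E(D(u,B)-u^T\theta)^2\le2\|u\|_q^2B^{-2/3}.
\end{equation}
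We replace lost outputs by zero, and call a measurement \emph{spoiled} if it uses a lost or corrupted output. At most $r$ measurements are spoiled.

For a vector $\xi$, let $\trim_t(\xi)$ be the sum of the $|\xi_i|$ after the $t$ largest have been removed. If the $\xi_i$ are independent, then
\begin{equation}\label{trimmed}
E\trim_t(\xi)^{t+1}\le\Big(\sum_iE|\xi_i|\Big)^{t+1}.
\end{equation}
To see this, sum $|\xi_{i_0}\cdots\xi_{i_t}|$ over all ordered tuples of distinct indices. Summing over one index at a time, each time with at most $t$ indices excluded, shows that the total is at least $\trim_t(\xi)^{t+1}$. By independence, its expectation is at most the right side of \eqref{trimmed}.

The next lemma estimates the subvector $\theta_G$ for a group $G$ of coordinates. It is a weighted form of linear programming decoding \cite{ct,dmt}. The number of directions may be smaller than the size of the group, because the coordinate measurements supply the rest.

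\begin{lemma}\label{cell}
Let $s,t,B,\bar B\ge1$ be integers and $|G|\le s$. There are $m\le C(t+\sqrt{st})$ directions $\phi_i$ supported on $G$, with $C$ absolute, and an estimator $\widehat\theta_G$ with the following properties. It is computed by a linear program from the measurements $D(\phi_i,B)$ and, if $s>2t$, the measurements $D(e_i,\bar B)$, $i\in G$. Whenever at most $t$ of these are spoiled, $\|\widehat\theta_G-\theta_G\|_2\le W_G$. Here $W_G$ is a random variable that does not depend on the adversary and satisfies
\[
EW_G^{t+1}\le\mu^{t+1},\qquad\mu=140\left(s^{1/q}B^{-1/3}+1_{\{s>2t\}}\,s\,t^{-1/2}\bar B^{-1/3}\right).
\]
\end{lemma}

\begin{proof}
Put $t'=2t$ and $m=\lceil40000\max\{t',\sqrt{st'}\}\rceil$. Take $\phi_1,\dots,\phi_m$ from Lemma \ref{uniform}, with parameters $m,s,t'$ and $g(y)=|y|-2(|y|-1)_+$. Since $(|y|-1)_+\le y^2/4$, for $\|v\|_2\le1$ we have
\[
Eg(\phi^Tv)\ge\|v\|_2/3-\|v\|_2^2/6\ge\|v\|_2/6.
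\]
Let $A$ be the matrix with rows $\phi_i^T/m$, $i\le m$, and $\omega e_i^T$, $i\le s$. Here $\omega=1/(24\sqrt{t'})$ if $s>t'$, and $\omega=0$ otherwise. We claim that for every $v\in\R^s$ and every set $S$ of at most $t'$ rows,
\begin{equation}\label{nsp}
\|(Av)_{S^c}\|_1-\|(Av)_S\|_1\ge\|v\|_2/48.
\end{equation}
By homogeneity, assume $\|v\|_2+\|v\|_1/\sqrt{t'}=1$. Use $|y|\le1+(|y|-1)_+$ on the rows of $S$ of the first kind, and the Cauchy--Schwarz inequality on those of the second kind. The left side of \eqref{nsp} is then at least
\[
\frac1m\sum_ig(\phi_i^Tv)-\frac{2t'}m+\omega\big(\|v\|_1-2\sqrt{t'}\|v\|_2\big)
\ \ge\ \frac{\|v\|_2}6+\omega\big(\|v\|_1-2\sqrt{t'}\|v\|_2\big)-\frac1{48},
\]
because $4(st')^{1/4}m^{-1/2}+2t'/m\le1/48$. If $s>t'$, the terms involving $v$ on the right sum to $\|v\|_2/12+\|v\|_1/(24\sqrt{t'})\ge1/24$. If $s\le t'$, then $\|v\|_2\ge1/2$ and they sum to at least $1/12$. This proves \eqref{nsp}. If $|G|<s$, we keep only $|G|$ columns of $A$, which preserves \eqref{nsp}.

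Let $y$ be the vector of measurements, weighted like the rows of $A$, and write $y=A\theta_G+\xi$. Let $\widehat\theta_G$ minimize $\|y-A\widehat\theta_G\|_1$, and put $v=\widehat\theta_G-\theta_G$. From $\|\xi-Av\|_1\le\|\xi\|_1$ and the triangle inequality, the left side of \eqref{nsp} is at most $2\|\xi_{S^c}\|_1$. Hence $\|v\|_2\le96\trim_{2t}(\xi)$.

Let $\xi^0$ be the error vector in the absence of faults. If at most $t$ measurements are spoiled, then $\trim_{2t}(\xi)\le\trim_t(\xi^0)$. Take $W_G=96\trim_t(\xi^0)$. The entries of $\xi^0$ are independent, and \eqref{measurement} gives $\sum_iE|\xi_i^0|\le\sqrt2(s^{1/q}B^{-1/3}+\omega s\bar B^{-1/3})$. Now apply \eqref{trimmed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The first two cases assume $n\ge C_1(p+r)$ for a sufficiently large $C_1=C_1(q)$. In them, $C$ denotes constants depending only on $q$. The third case covers the remaining budgets.

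\medskip\noindent\emph{Case 1: $q\ge2$.} Apply Lemma \ref{cell} to the group of all coordinates, with $s=p$, $t=p+r$ and $B=\lfloor n/(2m)\rfloor$. No coordinate measurements are needed, and $m\le C(p+r)$. At most $t$ measurements are spoiled, so the MSE is at most $EW_G^2\le\mu^2\le Cp^{2/q}((p+r)/n)^{2/3}$.

\medskip\noindent\emph{Case 2: $q<2$.} Let $\lambda=n/p$ and $\gamma=2/q-1\in(0,1]$. Spend at most half of the budget on the coordinate measurements $D(e_i,\bar B)$, $i\le p$, with $\bar B=\lfloor\lambda/4\rfloor$. These will be shared by all levels of the construction. If $r=0$ they suffice by \eqref{measurement}, so assume $r\ge1$.

\emph{The design.} Put $t_l=2^l\lceil r/p\rceil$, and let $L\ge0$ be the least integer with $t_L\ge r$. Then $t_L\le2r$. For $l=0,\dots,L$, define
\[
\alpha_l=2^{-\gamma\min\{l,L-l\}/24},\qquad\nu_l=\frac{Kt_l}{\alpha_l^2\lambda},
\]
where $K=K(q)\ge2$ is chosen below and $C_1\ge2K$. Then
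\[
\lambda\ge2K,\qquad\nu_0\le K(p+r)/n\le1,\qquad1\le\nu_{l+1}/\nu_l\le4,\qquad\nu_L\le p.
\]
Let $s_l$ be the least power of two that is at least $\max\{1,\nu_l\}$, and let $B_l=\lceil1/\nu_l\rceil$. The groups of level $l$ are consecutive intervals of $s_l$ coordinates, the last possibly shorter. These partitions are nested, and the groups of level $0$ are singletons. To each group of level $l$, apply Lemma \ref{cell} with parameters $s_l,t_l,B_l,\bar B$. Write $\mu_l$ for the resulting $\mu$, and $T_l\in\R^p$ for the concatenated estimates.

Level $l$ has at most $3p/s_l$ groups. Also $B_l/s_l\le2/\nu_l$ and $s_l\le1+2\nu_l$. Up to an absolute constant, the cost of the level is therefore at most
\[
p\left(\frac{t_l}{\nu_l}+\sqrt{\frac{t_l}{\nu_l}}\right)=p\left(\frac{\alpha_l^2\lambda}K+\alpha_l\sqrt{\frac\lambda K}\right)\le\frac{2\alpha_ln}K.
\]
Since $\sum_l\alpha_l$ is bounded in terms of $q$, we can fix $K$ so that all levels together cost at most $n/2$.

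\emph{Accuracy of one level.} Let $\psi(\nu)=\max\{\nu^{2/3},\nu^{2/q}\}$, so that $\psi(\nu_{l+1})\le16\psi(\nu_l)$. We claim that
\begin{equation}\label{radius}
\mu_l^2\le C\psi(\nu_l).
\end{equation}
For the first term of $\mu_l$, we have $s_l^{2/q}B_l^{-2/3}\le4\psi(\nu_l)$. The second term occurs only if $\nu_l>1$. Its square is then at most
\[
C\nu_l^2t_l^{-1}\lambda^{-2/3}=CK\nu_l\alpha_l^{-2}\lambda^{-5/3}\le CK\nu_l^{1+\gamma},
\]
because $\alpha_l^{-2}\le t_l^\gamma\le(\lambda\nu_l)^\gamma$. As $1+\gamma=2/q$, this proves \eqref{radius}.

Call a group $G$ of level $l$ \emph{good} if $\|(T_l-\theta)_G\|_2\le2\mu_l$, and \emph{bad} otherwise. Groups of the same level use disjoint sets of measurements, so at most $r/t_l$ of them have more than $t_l$ spoiled ones. Any other bad group has $W_G>2\mu_l$, an event of probability at most $2^{-t_l}$ by Markov's inequality. The number $N_l$ of bad groups of level $l$ thus satisfies
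\begin{equation}\label{bad}
EN_l\le r/t_l+p\,2^{-t_l}.
\end{equation}

\emph{Combining the levels.} Set $U_0=T_0$. For $l=1,\dots,L$ and each group $G$ of level $l$, let $(U_l)_G$ be the projection of $(U_{l-1})_G$ onto the Euclidean ball with center $(T_l)_G$ and radius $2\mu_l$. Our estimator is $U_L$.

Let $N_j(G)$ count the bad groups of level $j$ contained in $G$. We show by induction that every good group $G$ of level $l$ satisfies
\begin{equation}\label{induction}
\|(U_l-\theta)_G\|_2^2\le4|G|\mu_0^2+16\sum_{j<l}N_j(G)\mu_{j+1}^2.
\end{equation}
This is clear for $l=0$. For $l\ge1$, the ball contains $\theta_G$, so the left side is at most both $16\mu_l^2$ and $\|(U_{l-1}-\theta)_G\|_2^2$. If $N_{l-1}(G)\ge1$, the first bound suffices. Otherwise, use the second and add up the induction hypothesis over the groups of level $l-1$ in $G$.

At the top level $t_L\ge r$, so $\|(T_L-\theta)_G\|_2\le W_G$ always holds. For a bad group of this level, $W_G>2\mu_L$ and $\|(U_L-\theta)_G\|_2\le2W_G$. The moment bound of Lemma \ref{cell} gives $E[W_G^21_{\{W_G>2\mu_L\}}]\le2^{1-t_L}\mu_L^2$. Together with \eqref{radius}, \eqref{bad} and \eqref{induction}, this yields
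\[
E\|U_L-\theta\|_2^2\le Cp\,\psi(\nu_0)+C\sum_{l=0}^Lp\,2^{-t_l}\psi(\nu_l)+C\sum_{l=0}^L\frac r{t_l}\psi(\nu_l).
\]
Since $t_l\ge2^l$ and $\psi(\nu_l)\le16^l\psi(\nu_0)$, the first two terms are at most $Cp\,\psi(\nu_0)\le Cp((p+r)/n)^{2/3}$. For the last term,
\begin{align*}
\frac r{t_l}\psi(\nu_l)&\le C\alpha_l^{-4}\,\frac r{t_l}\left[\Big(\frac{t_l}\lambda\Big)^{2/3}+\Big(\frac{t_l}\lambda\Big)^{1+\gamma}\right]\\
&\le C\alpha_l^{-4}\left[2^{-l/3}\,p\Big(\frac{p+r}n\Big)^{2/3}+2^{-\gamma(L-l)}\Big(\frac{pr}n\Big)^{2/q}\right].
\end{align*}
As $\alpha_l^{-4}\le\min\{2^{l/6},2^{\gamma(L-l)/6}\}$, both parts sum geometrically. The MSE is therefore at most $C\Psi_q$.

\medskip\noindent\emph{Case 3: $n<C_1(p+r)$.} We may assume $n\ge2C_1p$. Then $r\ge n/(2C_1)$, so $\Psi_q$ is at least a constant multiple of $p^{2/q}$. It suffices to attain an MSE of this order.

Let $J=\lceil8/\eta\rceil$, $m=\lfloor n/J\rfloor$ and $h=\eta/32$. Apply Lemma \ref{uniform} with $s=t=p$ and $g(y)=\min\{h,(|y|-h)_+\}$. For $\|v\|_2=1$, the density bound in Appendix \ref{useful} gives $Eg(\phi^Tv)\ge h(1-4h)$. Also $g(y)\le h1_{\{|y|>h\}}$. Hence, for every unit vector $v$, the fraction of indices $i$ with $|\phi_i^Tv|>h$ is at least
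\[
1-4h-\frac4h\sqrt{\frac pm}\ \ge\ 1-\frac\eta4,
\]
once $n/p$ is large enough in terms of $\eta$. We may likewise assume $mJ\ge(1-\eta/4)n$. Use the design points $(j/J)p^{-1/q}\phi_i$ for $1\le i\le m$ and $1\le j\le J$, and put any remaining points at the origin. All of them have $\ell_q$ norm at most one.

Let $Q$ be a quadratic with $\|\nabla Q(0)\|_2=1$, and suppose $|\phi_i^T\nabla Q(0)|>h$. The univariate quadratic $P(z)=Q(zp^{-1/q}\phi_i)$ has $|P'(0)|>hp^{-1/q}$. Lagrange interpolation at any three of the nodes $j/J$ bounds $|P'(0)|$ by $6J^2$ times the largest of the three values of $|P|$. Thus $|P|>hp^{-1/q}/(6J^2)$ at all but at most two nodes. In total, $|Q|$ exceeds this level at no fewer than
\[
(1-\eta/4)m(J-2)\ge(1-\eta/4)^3n\ge(1-3\eta/4)n
\]
design points. At least $\eta n/4$ of them remain after any $r\le(1-\eta)n$ indices are removed. So $\Gamma\ge c\,np^{-2/q}$ for some $c=c(\eta)>0$. Lemma \ref{criterion} now provides an estimator with worst-case MSE at most $8n/\Gamma\le8p^{2/q}/c$.
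\end{proof}

\end{document}
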